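# Divergence of the Mann Iteration for Strict Pseudocontractions with Arbitrarily Small Constant in $\ell_q$, $q>2$

Claude

*Autonomous unpublished manuscript*

For every $q>2$ and every $\lambda\in(0,1)$, we construct a $\lambda$-strict pseudocontraction, in the sense of the squared norm inequality, on a finite-dimensional compact convex subset of $\ell_q$. It has a unique fixed point, but the Mann iterates starting in a nonempty relatively open set stay away from that point for all choices of step sizes. Such examples exist in every Banach space that fails to have cotype $q$ for some $q>2$. They also defeat the modified Mann iteration when its viscosity term is sufficiently small. Consequently, an infinite-dimensional space $L_q$, $1<q<\infty$, admits a Mann convergence theorem for some $\lambda>0$ exactly when it is 2-uniformly convex.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed, and convex. Given $0\le\lambda<1$, a mapping $T:C\to C$ is a *$\lambda$-strict pseudocontraction with respect to $p$* if
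$$\|Tx-Ty\|^p\le\|x-y\|^p+\lambda\|(I-T)x-(I-T)y\|^p,\qquad x,y\in C. \tag{1.1}$$
When no exponent is mentioned, we mean $p=2$, which is the inequality of Browder and Petryshyn [1]. Such a mapping is Lipschitz with constant $(1+\sqrt\lambda)/(1-\sqrt\lambda)$, and it is nonexpansive if $\lambda=0$.

*The Mann iteration with steps $t_n\in[0,1]$ is*
$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad n\ge1. \tag{1.2}$$

In 2007, Marino and Xu [2] proved that, in a Hilbert space and with suitable steps, (1.2) converges weakly for every $\lambda$-strict pseudocontraction having a fixed point. They asked whether this remains true in uniformly convex spaces with Fréchet differentiable norm, as Reich [3] had shown for $\lambda=0$.

In 2009, Hu and Wang [4] obtained a partial answer by matching the exponent in (1.1) to a $p$-uniformly convex space. In 2010, Hu, Lin, and Wang [5] proved strong convergence of the modified scheme
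$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big),\qquad T_n=(1-\xi_n)I+\xi_nT, \tag{1.3}$$
where $f$ is a contraction. Their hypotheses include $p$-uniform convexity, $\beta_n\to0$, $\inf_n\xi_n>0$, and $\lambda<\min\{1,2^{2-p}c_p\}$, where $c_p$ is a convexity constant of the space. For the original exponent 2, this covers $L_q$ with $1<q\le2$ and small $\lambda$. It gives nothing in $L_q$ with $q>2$.

Other affirmative answers [6–8] replace (1.1) by an inequality involving the duality mapping. That definition agrees with (1.1) for $p=2$ in Hilbert spaces, but not in general. On the negative side, Chidume and Mutangadura [9] used a rotation of the Euclidean plane with radial damping to construct a Lipschitz pseudocontraction for which Mann's iteration fails. By [2], no strict pseudocontraction of a Hilbert space can do this.

Our purpose is to show that, for exponent 2, the spaces $L_q$ with $q>2$ cannot be included, however small $\lambda$ is. The results have three aspects:

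1. The space is fixed in advance, and every $\lambda>0$ fails in it.
2. One mapping defeats all Mann step sizes.
3. A convergence theorem for even one $\lambda>0$ forces cotype $q$ for all $q>2$.

The construction rotates many circles at geometrically growing frequencies. Their total speed is much larger than the speed of any one circle, so the last term of (1.1) pays for the forces that keep the circles from collapsing. This works for all but the fastest circles. To pay for those, we add coordinates that make $I-T$ record the position of a point. In $\ell_q$, coordinates of amplitude $a$ cost about $a^q$ in (1.1) and gain about $\lambda a^2$.

## 2. Preliminaries

The space $E$ is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. For $1<q<\infty$, the space $L_q$ is uniformly smooth and $\max\{2,q\}$-uniformly convex.

The space $E$ has *cotype $q$* if $(\sum\|x_j\|^q)^{1/q}\le K\,\mathbb E\|\sum\pm x_j\|$ for some $K$ and all finite families, the signs being independent and uniform. Let $q_E\in[2,\infty]$ be the infimum of these $q$. For $\ell_q$ and for infinite-dimensional $L_q$, it equals $\max\{2,q\}$.

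A nonempty relatively open set $W\subset C$ will be called a *trap* for $T$ if there is $\varepsilon>0$ such that, for all $x\in W$,
$$\|x-Tx\|\ge\varepsilon,\qquad x+t(Tx-x+v)\in W. \tag{2.1}$$
The second condition is required whenever $t\in[0,1]$, $\|v\|\le\varepsilon$, and the point in question belongs to $C$.

**Lemma 2.1** (see [10, 11]). *If $E$ is 2-uniformly convex, there is $c_2>0$ such that*
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-c_2t(1-t)\|x-y\|^2$$
*for all $x,y\in E$ and $t\in[0,1]$. In any Banach space, (1.2) with a constant step in $(0,1)$ converges to a fixed point if $C$ is compact and $T$ is nonexpansive.*

**Lemma 2.2** (see [12]). *If $E$ is infinite-dimensional, then for all $n$ and $\epsilon>0$ it contains a subspace $(1+\epsilon)$-isomorphic to $\ell_{q_E}^n$.*

We also use two standard facts. Finite-dimensional subspaces of $L_q$ embed almost isometrically into the spaces $\ell_q^n$. All finite-dimensional normed spaces embed almost isometrically into the spaces $\ell_\infty^n$.

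The next lemma is a variant of McShane's extension formula [13].

**Lemma 2.3.** *Let $\{(y_j,c_j)\}$ be a nonempty family, with $y_j$ in a normed space $Y$ and $c_j$ in the closed unit disc of $\mathbb C$. Suppose that $|c_j-c_l|\le\nu/2+(L/2)\|y_j-y_l\|$ for all $j,l$. Then there is an $L$-Lipschitz function $f$ from $Y$ into the closed unit disc with $|f(y_j)-c_j|\le\nu$ for all $j$.*

*Proof.* The function $y\mapsto\inf_j\{\operatorname{Re}c_j+(L/2)\|y-y_j\|\}$ is $L/2$-Lipschitz, and its value at $y_j$ is within $\nu/2$ of $\operatorname{Re}c_j$. Treat the imaginary part in the same way, and project onto the disc. □

Put $n_j=\lfloor2^{j/2}\rfloor$ for $j\ge0$, and let $\rho(t)=\operatorname{dist}(t,\mathbb Z)$.

**Lemma 2.4.** *For $M\in\mathbb N$ and $\beta\in(0,1)$, there is an integer $m\ge M$ with the following property. If $k\ge0$, $0<h\le1/2$, and $2^{k/2}h\ge\beta$, then $\rho(n_jh)\ge1/30$ for at least $M$ indices $j\le k+m$.*

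*Proof.* If $\rho(2^jt)<1/4$ for all large $j$, then $\rho(2^{j+1}t)=2\rho(2^jt)$ for those $j$, so $t$ is a dyadic rational. For $t\ne0$, the numbers $t$ and $\sqrt2\,t$ are not both rational. Hence $\rho(2^{j/2}t)>1/5$ for infinitely many $j$. These conditions are open in $t$. By compactness, there is $m_1$ such that each $t\in[1/20,1/10]$ satisfies at least $M$ of them with $j\le m_1$.

Suppose that $h\le1/10$. Choose an integer $l\ge0$ with $t=2^lh\in[1/20,1/10]$. Then $2l\le k+2\log_2(1/\beta)$ and $|n_{2l+j}h-2^{j/2}t|\le1/10$. This gives $M$ suitable indices not exceeding $k+2\log_2(1/\beta)+m_1$.

Suppose that $h>1/10$. The binary expansion of $\sqrt2$ contains infinitely many ones, so $n_{j+2}=2n_j+1$ for infinitely many odd $j$. For such $j$ we have $\rho(n_{j+2}h)+2\rho(n_jh)\ge h$, so one of $j$, $j+2$ is suitable. It suffices to take $m$ beyond $M$ fixed disjoint pairs of this kind. □

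Maps like those in the last lemma are familiar from Yu's property A [14]. We shall combine them over many scales, as in Assouad's embedding theorem [15].

**Lemma 2.5.** *Let $\mathbb R^d$ carry a norm with $\|\cdot\|_\infty\le\|\cdot\|\le d\|\cdot\|_\infty$. Let $D\subset\mathbb R^d$ be bounded, $\sigma>0$, and $1\le q<\infty$. There is a $16d^2/\sigma$-Lipschitz map $L_\sigma$ from $D$ into the nonnegative unit vectors of some $\ell_q^n$, such that $L_\sigma z$ and $L_\sigma z'$ have disjoint supports whenever $\|z-z'\|\ge\sigma$.*

*Proof.* For $s\in\mathbb R$, the vector $((1-|s-j|)_+)_{j\in\mathbb Z}$ has $\ell_q$-norm at least $1/2$ and is a 2-Lipschitz function of $s$. Its normalization $u(s)$ is therefore 8-Lipschitz. Moreover, $u(s)$ and $u(s')$ have disjoint supports if $|s-s'|\ge2$. Take $L_\sigma z=\bigotimes_{l=1}^du(2dz_l/\sigma)\in\ell_q(\mathbb Z^d)$. Only finitely many coordinates are used on $D$. □

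## 3. Main Results

**Theorem 3.1.** *Let $E$ be a real Banach space with $q_E>2$, for example $\ell_q$ or $L_q[0,1]$ with $q>2$. For every $\lambda\in(0,1)$, there exist a finite-dimensional compact convex set $C\subset E$ and a $\lambda$-strict pseudocontraction $T:C\to C$ having a unique fixed point and a trap.*

*Proof.* Take $q=q_E$ if this is finite, and $q=3$ otherwise. We first work in a finite $\ell_q$-sum of Euclidean planes and lines.

Put $\gamma=1/60$. Four parameters will be chosen, in this order:

- an absolute constant $\nu\le1/240$, fixed in Step 3;
- a number $\eta=\eta(q,\lambda)\in(0,1)$, fixed in Step 2;
- the integer $m$ given by Lemma 2.4 for $M=\lceil(120/\eta)^q\rceil$ and $\beta=\nu/13$;
- a sufficiently large integer $N>m$.

**Step 1. The rotating system.** For $0\le k\le N$, set
$$\omega=\nu^22^{-N/2},\qquad \omega_k=n_k\omega,\qquad s_k=\omega_k^2/\nu,\qquad b_k=2^{(N-k)/m}.$$
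Thus $\omega\le\omega_k\le\nu^2$ and $\sum_k\omega_k\le4\nu^2$. Call $k$ *low* if $k\le N-m$, and *high* otherwise. For high $k$, we have $1\le b_k\le2$ and $\omega_k\ge\nu^22^{-m/2}/2$.

On the real vector space $X=\mathbb C^{N+1}$, define
$$\|z\|=\Big(\sum_k\big(b_k|z_k|/\omega_k\big)^q\Big)^{1/q},\qquad |z|_*=\Big(\sum_k(b_k|z_k|)^q\Big)^{1/q}.$$
Let $D=\{z:\max_k|z_k|\le3\}$ and $\mu(z)=\max_{k\text{ high}}|z_k|$. Since $|z_k|\le\|z\|$, the function $\mu$ is 1-Lipschitz.

Let $\Gamma$ be the set of pairs $(\theta,w)\in\mathbb R\times X$ with $|w_j-e^{in_j\theta}|\le2\gamma$ for all $j$. We claim that, for low $k$ and $(\theta,w),(\theta',w')\in\Gamma$,
$$|e^{in_k\theta}-e^{in_k\theta'}|\le\frac\nu2+\frac{\eta}{2b_k}|w-w'|_*. \tag{3.1}$$
Put $h=\rho((\theta-\theta')/2\pi)$. If $2^{k/2}h<\nu/13$, the left side is at most $2\pi n_kh<\nu/2$. Otherwise, Lemma 2.4 gives $M$ indices $j\le k+m\le N$ for which
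$$|w_j-w_j'|\ge4\rho(n_jh)-4\gamma\ge1/15,\qquad b_j\ge b_k/2.$$
Hence $|w-w'|_*\ge M^{1/q}b_k/30\ge4b_k/\eta$, and (3.1) follows.

By Lemma 2.3, for each low $k$ there is a function $f_k:X\to\mathbb C$ with $|f_k|\le1$ and
$$b_k|f_k(w)-f_k(w')|\le\eta|w-w'|_*,\qquad |f_k(w)-e^{in_k\theta}|\le\nu\ \text{ for }(\theta,w)\in\Gamma.$$
For high $k$, we use instead
$$g(w)=\min\Big\{1,\Big(4\Big(\frac1m\sum_{j\text{ high}}|w_j|^q\Big)^{1/q}-2\Big)_+\Big\},\qquad H_k(\zeta)=\min\{1,2|\zeta|\}\Big(\frac\zeta{|\zeta|}\Big)^{n_k},$$
with $H_k(0)=0$. The function $H_k$ is $2n_k$-Lipschitz on $\mathbb C$, and
$$b_k|g(w)-g(w')|\le8m^{-1/q}|w-w'|_*\le\eta|w-w'|_*.$$

For $z\in D$, define $w=w(z)$ by the system
$$w_k=z_k+i\frac{\omega_k}\nu(z_k-F_k),\qquad F_k=\begin{cases}f_k(w),&k\text{ low},\\ g(w)H_k(z_0),&k\text{ high}.\end{cases} \tag{3.2}$$
The right side is a $4\nu\eta$-contraction of $w$ in $|\cdot|_*$, so there is a unique solution. It satisfies $|w_k-z_k|\le4\nu$. Now put
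$$(Sz)_k=z_k+i\omega_kw_k=(1+i\omega_k-s_k)z_k+s_kF_k. \tag{3.3}$$

We have $|1+i\omega_k-s_k|\le1-s_k/2\le1-\omega^2$, and so $|(Sz)_k|\le3-s_k/2$. Since $\|v\|\le\omega$ implies $|v_k|\le\omega_k^2=\nu s_k$, it follows that
$$Sz+v\in D\qquad(z\in D,\ \|v\|\le\omega). \tag{3.4}$$
Finally, $\mu(z)\ge1/16$ implies $|w_k|\ge1/50$ for some high $k$. For that $k$,
$$|(z-Sz)_k|\ge c_1:=\nu^22^{-m/2}/100. \tag{3.5}$$

**Step 2. The inequality for $S$.** Let $z,z'\in D$ be distinct. The symbol $\Delta$ denotes the value of a quantity at $z$ minus its value at $z'$. Put
$$U=\|z-z'\|,\qquad \bar U=\min\{1,U\},\qquad V=\|\Delta(I-S)\|=|\Delta w|_*,$$
$$u_k=b_k\Delta z_k/\omega_k,\qquad \chi_k=b_k\Delta F_k,\qquad \tau=1/b_0=2^{-N/m}.$$
Let $r=\min\{1,\tau U\}$ if $\mu(z)$ and $\mu(z')$ are both at least $1/4$, and let $r=0$ otherwise. Then
$$|\chi_k|\le\eta V\quad(k\text{ low}),\qquad |\chi_k|\le\eta V+4r\quad(k\text{ high}). \tag{3.6}$$
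For the second bound, note that $n_k|\Delta z_0|\le\tau U$, so $b_k|\Delta H_k|\le4\min\{1,\tau U\}$. Also $g(w(z))=0$ when $\mu(z)<1/4$. In expanding $\Delta(gH_k)$, we may attach either value of $g$ to $\Delta H_k$, and we choose the smaller one.

From (3.2),
$$b_k\Delta w_k=(1+i\omega_k/\nu)\omega_ku_k-i(\omega_k/\nu)\chi_k.$$
This gives $\omega_k|u_k|\le V+|\chi_k|$. It also gives $V\le2\nu^2U+4\nu(\eta V+4U)$, whence $V\le U$. In particular, $S$ is 2-Lipschitz.

The $k$th weighted coordinate of $\Delta S$ is $(1+i\omega_k-s_k)u_k+(\omega_k/\nu)\chi_k$. Let $K$ denote constants depending only on $q$ and the absolute constant $\nu$. The inequality $(x+y)^q\le x^q+K(x^{q-1}y+y^q)$ for $x,y\ge0$ yields
$$\|\Delta S\|^q\le(1-\omega^2)U^q+K\sum_k\Big(\omega_k|\chi_k||u_k|^{q-1}+(\omega_k|\chi_k|)^q\Big). \tag{3.7}$$

First consider the indices with $|\chi_k|\le2\eta V$. They satisfy $|u_k|\le\min\{U,3V/\omega_k\}$. The numbers $\omega_k$ are within a factor 2 of a geometric progression of ratio $\sqrt2$. Splitting the sum at $\omega_k=V/U$ and using $q>2$, we get
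$$\sum_k\omega_k\min\{U,3V/\omega_k\}^{q-1}\le KVU^{q-2}.$$
Since $V\le U$, these indices contribute at most $K\eta V^2U^{q-2}$ to (3.7). Fix $\eta$ so that this is at most $(\lambda/48)V^2U^{q-2}$.

By (3.6), any other index is high, and its existence forces $\eta V<4r$. Then $|\chi_k|\le8r$ and $|u_k|\le(4/\eta+8)r/\omega_k$. There are at most $m$ such indices. They contribute at most $K_1r^q$, where $K_1$ is independent of $N$.

Divide (3.7) by $U^q$ and apply $t^{2/q}\le1+(2/q)(t-1)$. Since $r^qU^{2-q}\le\tau^{q-2}r^2$, we obtain
$$\|\Delta S\|^2\le\Big(1-\frac{2\omega^2}q\Big)U^2+\frac\lambda{48}V^2+K_1\tau^{q-2}r^2. \tag{3.8}$$
This also holds for $z=z'$. The last term is the defect to be removed in Steps 4–6.

**Step 3. A trap for $S$.** For $z_0\ne0$, write $\theta=\arg z_0$ and $\zeta_k=z_ke^{-in_k\theta}$. Let
$$W_0=\{z:\ z_0\ne0,\ |\zeta_k-1|<\gamma\text{ for all }k\}.$$
This is a nonempty open subset of $D$. We claim that
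$$z^+:=z+t(Sz-z+v)\in W_0\qquad(z\in W_0,\ 0\le t\le1,\ \|v\|\le\omega). \tag{3.9}$$

For $z\in W_0$, we have $(\theta,w(z))\in\Gamma$, $g(w(z))=1$, and $H_k(z_0)=e^{in_k\theta}$. Hence $|F_k-e^{in_k\theta}|\le\nu$ for every $k$. Recall that $|v_k|\le\omega_k^2=\nu s_k$, and note that $1+it\omega_k=e^{it\omega_k}+O(\nu ts_k)$. Thus (3.3) gives
$$z_k^+e^{-in_k(\theta+t\omega)}=\zeta_k+ts_k(1-\zeta_k)+O(\nu ts_k).$$
All implied constants in this step are absolute and independent of $\nu$.

Since $\zeta_0$ is real and exceeds $1-\gamma$, the case $k=0$ shows that $\arg z_0^+=\theta+t\omega+O(\nu ts_0)$. As $n_ks_0\le s_k$, the quantities $\zeta_k^+$ associated with $z^+$ satisfy
$$\zeta_k^+-1=(1-ts_k)(\zeta_k-1)+O(\nu ts_k).$$
Fix $\nu$ so that the error term has modulus at most $\gamma ts_k$. This proves (3.9).

**Step 4. Coordinates that record position.** From now on, $P$ denotes a positive quantity bounded by a polynomial in $N$, where the polynomial depends only on $q$ and $\lambda$. Its value may change from line to line. All estimates are asserted for sufficiently large $N$. Put
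$$\delta=2^{-N^2},\qquad a_*=\tau^{(q-2)/q},\qquad a_0=a_*e^{-N}.$$
We shall repeatedly use
$$Pa_*^{\,c}\to0\ \text{ for each fixed }c>0,\qquad P\sqrt\delta=o(\omega^2). \tag{3.10}$$
Define
$$a(z)=a_*\exp\big(-8N(1/4-\mu(z))_+\big).$$
Then $\log a$ is $8N$-Lipschitz. Moreover, $a(z)=a_*$ when $\mu(z)\ge1/4$, and $a(z)\le a_0$ when $\mu(z)\le1/8$.

Identify $X$ with $\mathbb R^d$, $d=2N+2$, through the real and imaginary parts of $b_kz_k/\omega_k$. Lemma 2.5 then applies. Let $\Sigma$ be the set of powers of 2 in $[\delta,N^{-2}]$, and put
$$\phi(z)=a(z)\,(\sigma L_\sigma z)_{\sigma\in\Sigma}\in Y,$$
where $Y$ is the $\ell_q$-sum of the target spaces of the maps $L_\sigma$. The map $z\mapsto(\sigma L_\sigma z)_\sigma$ is bounded by 1 and is $16d^2N^2$-Lipschitz. Hence
$$\|\Delta\phi\|\le P\max\{a(z),a(z')\}\,\bar U. \tag{3.11}$$

In $X\oplus_qY$, let
$$C=\operatorname{conv}\{(Sz+v,\phi(z)):\ z\in D,\ \|v\|\le\omega\}.$$
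This set is compact, being the convex hull of a compact subset of a finite-dimensional space. By (3.4), each $x=(z,y)\in C$ has $z\in D$, and $y$ has nonnegative coordinates. Put
$$Rx=y-\phi(z),\qquad G=\{(z,y)\in C:\mu(z)\ge1/16\}.$$
We claim that there is $P_1=O(N^2)$ such that
$$\|Rx-Rx'\|\ge\frac{a(z)\bar U}{P_1}\qquad\big(x=(z,y)\in G,\ x'=(z',y')\in C,\ U\ge\delta\big). \tag{3.12}$$

Let $\sigma$ be the largest element of $\Sigma$ not exceeding $U$, so that $\sigma\ge\bar U/(2N^2)$. Write $x$ as a convex combination of points $(Sz^j+v^j,\phi(z^j))$. Let $\alpha$ be the total weight of those $j$ for which $\|z^j-z\|\ge\sigma$.

The vector $z-Sz$ is the corresponding combination of the vectors $Sz^j-Sz+v^j$. Looking at the coordinate in (3.5), we find $c_1\le6\alpha+2\sigma+\omega$. Therefore $\alpha\ge c_1/7$.

Let $\ell\in Y^*$ pair the $\sigma$-component with $(L_\sigma z)^{q-1}$, the power being taken coordinatewise. This functional is positive and has norm one. By Lemma 2.5,
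$$\ell(\phi(z))=\sigma a(z),\qquad \ell(\phi(z'))=0,\qquad \ell(y')\ge0.$$
Only the points with $\|z^j-z\|<\sigma$ contribute to $\ell(y)$, and they satisfy $a(z^j)\le e^{8/N}a(z)$. Consequently,
$$\ell(Rx'-Rx)\ge\sigma a(z)\big(1-(1-c_1/7)e^{8/N}\big)\ge\frac{c_1}{14}\sigma a(z).$$
This proves (3.12).

**Step 5. A correction below the smallest scale.** Let $S^{(1)},\dots,S^{(d)}$ be the real coordinates of $S$; each is 2-Lipschitz. For $x=(z,y)\in G$, define
$$\hat S^{(l)}x=\min\Big\{S^{(l)}z''+\frac{3e^8P_1}{a(z'')}\|Rx-Rx''\|:\ x''=(z'',y'')\in C,\ \|z''-z\|\le\frac1N\Big\}.$$
For each competitor, $e^{-8}\le a(z'')/a(z)\le e^8$. The competitor $x''=x$ gives the value $S^{(l)}z$. If $\|z''-z\|\ge\delta$, then (3.12) shows that the value is at least
$$S^{(l)}z''+3\|z''-z\|>S^{(l)}z.$$
Every minimizer therefore has $\|z''-z\|<\delta$, and so
$$\|\hat Sx-Sz\|\le2d\delta. \tag{3.13}$$
If $x,x'\in G$ and $U\le\sqrt\delta$, a minimizer for either point is a competitor for the other. Thus
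$$\|\hat Sx-\hat Sx'\|\le\frac P{a(z)}\|Rx-Rx'\|\qquad(x,x'\in G,\ U\le\sqrt\delta). \tag{3.14}$$

Put
$$\kappa(z)=\big(a(z)^{1+q/2}-a_0^{1+q/2}\big)_+.$$
This function is $P$-Lipschitz, takes values in $[0,1]$, and vanishes when $\mu(z)\le1/8$. Let $\psi(x)=\kappa(z)(\hat Sx-Sz)$ for $x\in G$, and let $\psi=0$ on $C\setminus G$. Our mapping is
$$Tx=\big(Sz+\psi(x),\ \phi(z)\big),\qquad x=(z,y)\in C. \tag{3.15}$$
Since $\|\psi\|\le2d\delta\le\omega/2$, it maps $C$ into $C$.

The set $W=\{(z,y)\in C:z\in W_0\}$ is relatively open. It contains $(Sz,\phi(z))$ for every $z\in W_0$. By (3.5) and (3.9), it is a trap for $T$ with $\varepsilon=\omega/2$.

**Step 6. The inequality for $T$.** Let $x=(z,y)$ and $x'=(z',y')$ be points of $C$, labelled so that $a:=a(z)\ge a(z')$. We now use $\Delta$ for differences between $x$ and $x'$ as well. Put $Z=\|\Delta(I-T)\|$. Since $x-Tx=(z-Sz-\psi(x),Rx)$,
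$$\|\Delta R\|\le Z,\qquad V\le Z+\|\Delta\psi\|. \tag{3.16}$$
Let $\kappa_*=\kappa(z)$ if $U\le\sqrt\delta$, and let $\kappa_*=0$ otherwise. Then
$$\Delta\psi=\kappa_*(\Delta\hat S-\Delta S)+v,\qquad \|v\|\le P\sqrt\delta\,U, \tag{3.17}$$
where terms containing $\kappa_*$ are omitted if $\kappa_*=0$. There are three cases to check.

- If $U>\sqrt\delta$, use $\|\Delta\psi\|\le4d\delta$.
- If $U\le\sqrt\delta$ and $\kappa(z)=0$, then $\kappa(z')=0$ and $\Delta\psi=0$.
- Otherwise $\mu(z)>1/8$, so both points lie in $G$. Here $v=(\Delta\kappa)(\hat Sx'-Sz')$, and (3.13) applies.

By (3.10), (3.14), and $\kappa_*\le a^{1+q/2}$,
$$\kappa_*\|\Delta\hat S\|\le Pa^{q/2}Z\le Z,\qquad \kappa_*\|\Delta\hat S\|^2\le Pa^{q/2-1}Z^2. \tag{3.18}$$
Hence $V\le2Z+2\kappa_*U+P\sqrt\delta\,U$, which gives
$$\frac\lambda{48}V^2\le\frac\lambda4Z^2+\frac{\kappa_*}4U^2+P\delta U^2. \tag{3.19}$$

The $X$-component of $\Delta T$ is $Q+v$, where $Q=(1-\kappa_*)\Delta S+\kappa_*\Delta\hat S$ and $\|Q\|\le2U+Z$. Convexity of the squared norm yields
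$$\|Q+v\|^2\le(1-\kappa_*)\|\Delta S\|^2+\kappa_*\|\Delta\hat S\|^2+P\sqrt\delta\,(U^2+Z^2).$$
In (3.8), we have $\tau^{q-2}r^2\le a^q\bar U^2$, because $r\ne0$ implies $a=a_*$. Inserting (3.8), (3.18), and (3.19), and using (3.10), we obtain
$$\|Q+v\|^2\le B^2:=\Big(1-\frac{3\omega^2}{2q}-\frac{\kappa_*}2\Big)U^2+\frac\lambda3Z^2+K_1a^q\bar U^2.$$
Note that $B\ge U/2$. If $U>0$, then (3.11) gives
$$\|\Delta T\|^2\le\big(B^q+\|\Delta\phi\|^q\big)^{2/q}\le B^2+(2/U)^{q-2}\|\Delta\phi\|^q\le B^2+Pa^q\bar U^2. \tag{3.20}$$
The final bound also holds if $U=0$, since then $\Delta\phi=0$.

It remains to absorb the terms of the form $Pa^q\bar U^2$. If $U>\sqrt\delta$ and $x\in G$, then (3.12) and (3.16) imply
$$Pa^q\bar U^2\le PP_1^2a_*^{q-2}Z^2\le\frac\lambda6Z^2.$$
In all other cases, $a^{1+q/2}\le\kappa_*+a_0^{1+q/2}\le\kappa_*+\omega^2$. Therefore
$$Pa^q\bar U^2\le Pa_*^{q/2-1}(\kappa_*+\omega^2)U^2\le\Big(\frac{\kappa_*}2+\frac{\omega^2}{2q}\Big)U^2.$$
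Fix $N$ so large that all the preceding estimates hold. Since $U\le\|x-x'\|$, we conclude that
$$\|Tx-Tx'\|^2\le\Big(1-\frac{\omega^2}q\Big)\|x-x'\|^2+\frac\lambda2\|(I-T)x-(I-T)x'\|^2. \tag{3.21}$$
In particular, $T$ is continuous. It has a fixed point by Brouwer's theorem, and (3.21) shows that this point is unique.

**Step 7. Passage to $E$.** The map $\zeta\mapsto\operatorname{Re}(\zeta e^{i\theta})$ is a multiple of an isometry from $\mathbb C$ into the real space $L_q[0,2\pi]$. Thus $X\oplus_qY$ is isometric to a subspace of $L_q$. By Lemma 2.2 and the facts following it, for every $\epsilon>0$ there is a linear map $A:X\oplus_qY\to E$ with
$$\|x\|\le\|Ax\|\le(1+\epsilon)\|x\|.$$
Choose $\epsilon$ so that $(1+\epsilon)^2\le2$ and $(1+\epsilon)^2(1-\omega^2/q)\le1$. By (3.21), $ATA^{-1}$ is a $\lambda$-strict pseudocontraction of $A(C)$, and it has a unique fixed point.

Finally, $A(W)$ is a trap. Indeed, if $t>0$ and the point in (2.1) lies in $A(C)$, then $v$ belongs to the range of $A$, and $\|A^{-1}v\|\le\|v\|$. □

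**Corollary 3.2.** *Let $E$, $\lambda$, $C$, and $T$ be as in Theorem 3.1. Let $W$ be the trap, $x^*$ the fixed point, and $x_1\in W$.*

(i) *For all steps $t_n\in[0,1]$, the sequence (1.2) satisfies $\inf_n\|x_n-Tx_n\|>0$, and $x^*$ is not a weak cluster point. If $\sum_nt_n=\infty$, the sequence has no weak limit.*

(ii) *There is $\varepsilon_0>0$ such that (1.3) also satisfies $\inf_n\|x_n-Tx_n\|>0$, and does not cluster weakly at $x^*$, whenever $f:C\to C$, $\alpha_n,\beta_n\in[0,1]$, $\xi_n\in(0,1]$, and*
$$\beta_n\sup_{x\in C}\|f(x)-x\|\le\varepsilon_0\xi_n\quad\text{for all }n. \tag{3.22}$$

*Proof.* In (i), all iterates remain in $W$ by (2.1). Weak and strong convergence agree on $C$, so continuity of $T$ excludes $x^*$ as a cluster point. If $x_n\to x$, then $Tx\ne x$ and $x_{n+1}-x_n=t_n(Tx-x+o(1))$. This is impossible when $\sum_nt_n=\infty$.

For (ii), put $y_n=\beta_nf(x_n)+(1-\beta_n)x_n$. Then
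$$x_{n+1}=x_n+(1-\alpha_n)\xi_n(Tx_n-x_n+v_n),\qquad v_n=\frac{T_ny_n-T_nx_n}{\xi_n}.$$
Each $T_n$ is Lipschitz with constant $L=(1+\sqrt\lambda)/(1-\sqrt\lambda)$. Taking $\varepsilon_0=\varepsilon/L$, we have $\|v_n\|\le\varepsilon$, and the iterates again remain in $W$. □

If $\inf_n\xi_n>0$, as required in [5], then (3.22) holds for the contraction $f(x)=cx+(1-c)x^*$ with $c<1$ close to 1. If also $\beta_n\to0$, then for every $f$ it holds from some index on. The scheme then fails when started in $W$ at that index.

Say that $E$ has the *Mann property at level $\lambda$* if, for every $\lambda$-strict pseudocontraction of a nonempty compact convex subset of $E$ and every starting point, some choice of steps makes (1.2) converge to a fixed point.

**Corollary 3.3.** *If $E$ has the Mann property at some level $\lambda>0$, then $E$ has cotype $q$ for every $q>2$. An infinite-dimensional space $L_q$, $1<q<\infty$, has the Mann property at some positive level if and only if $q\le2$.*

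*Proof.* Both necessity statements follow from Corollary 3.2. The remaining implication is known [4, 5]. If $E$ is 2-uniformly convex and $\lambda<\min\{1,c_2\}$, the inequality of Lemma 2.1 shows that $(1-\xi)I+\xi T$ is nonexpansive for small $\xi>0$. The second part of that lemma then applies. □

*Remark 3.4.* These results compare with the earlier ones as follows.

(1) With the norm definition (1.1) and $p=2$, the question of Marino and Xu has a negative answer in each $\ell_q$, $2<q<\infty$, for each $\lambda>0$. This does not conflict with [6–8], which use the duality definition.

(2) For exponent 2, the 2-uniform convexity assumed in [4, 5] cannot be weakened to $q$-uniform convexity for any $q>2$. Adding uniform smoothness or decreasing $\lambda$ does not help. Equivalently, in $L_q$ with $q>2$, the exponent $q$ used in those papers cannot be lowered to 2.

(3) In contrast to the example in [9], our mappings are strict pseudocontractions, and their Lipschitz constants tend to 1 as $\lambda\to0$.

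(4) The dimension of $C$ and the size of the trap depend on $q$ and $\lambda$. We do not claim that $T$ extends to a strict pseudocontraction of the whole space. We also do not decide the Mann property for spaces with $q_E=2$ that are not 2-uniformly convex.
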